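\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\def\ovr{\overline}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\la{\lambda}
\def\La{\Lambda}
\def\sbs{\subset}
\def\pa{\partial}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\dist{\operatorname{dist}}
\def\I{{\mathcal I}}
\def\J{{\mathcal J}}
\def\cP{{\mathcal P}}
\def\cO{{\mathcal O}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}

\begin{document}
\title[Lower envelopes and complex faces]{Lower Envelopes and Complex Faces of
Convex and Piecewise Real Analytic Pseudoconvex Domains}
\author{Claude}
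\date{Autonomous unpublished manuscript}

\begin{abstract}
A bounded domain in $\C^n$ is $c$-regular if the plurisubharmonic envelope of
every function continuous on its closure is continuous up to the boundary. We
characterize this property geometrically for domains with continuous boundary
whose closure is locally a finite intersection of holomorphic preimages of closed
convex sets and of pseudoconvex sides of real analytic hypersurfaces. Such a
closure contains a largest complex analytic germ at each point, and the domain is
$c$-regular if and only if these germs are irreducible and their dimension is
lower semicontinuous. The main step is a structure theorem: a real analytic
pseudoconvex hypersurface contains a largest complex analytic germ at each point,
and this germ carries all local Jensen measures of the point. We also show that a
bounded pseudoconvex domain in $\C^2$ with continuous boundary is $c$-regular
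exactly when its Jensen boundary is closed.
\end{abstract}
\maketitle

\section{Introduction}

A lower envelope is obtained by attaching a set $\J_a$ of linear functionals to
each point $a$ of a metric space and minimizing over $\J_a$ the value taken on a
fixed vector. G\"o\u{g}\"u\c{s} \cite{G11} studied when all the resulting
functions of $a$ are continuous. His criterion, called $c$-regularity, asks that
the fibers have the same limit along every sequence tending to $a$, and he applied
it to the generating sets of cones in vector optimization. The notion comes from
pluripotential theory \cite{G05}, where the functionals are the Jensen measures of
a bounded domain $D\sbs\C^n$. There $D$ is called \emph{$c$-regular} if the
largest plurisubharmonic (psh) minorant of every $\vp\in C(\ovr D)$ extends
continuously to $\ovr D$. Jensen measures can rarely be listed, so the abstract
criterion does not tell us which domains are $c$-regular. Our aim is to read the
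answer off the boundary.

By the work of Walsh \cite{W} and Sibony \cite{Si}, a domain with a continuous psh
peak function at each boundary point is $c$-regular. G\"o\u{g}\"u\c{s} \cite{G08}
proved that $c$-regularity is a local property. With \c{S}ahuto\u{g}lu \cite{GS}
he proved that a smoothly bounded pseudoconvex domain in $\C^2$ is $c$-regular if
its strongly regular points form a closed set. For convex envelopes the answer is
known in every dimension: by Papadopoulou's theorem on stable convex sets
\cite{Pa}, the convex envelopes of all continuous functions on a convex body are
continuous exactly when, for each $k$, the union of the faces of dimension at most
$k$ is closed.

We prove a complex counterpart of this theorem (Theorem \ref{Th:Main}). Suppose
that $D$ has continuous boundary and that $\ovr D$ is locally a finite
intersection of holomorphic preimages of closed convex sets and of closed
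pseudoconvex sides of real analytic hypersurfaces. This covers all bounded convex
domains, as well as the domains with continuous boundary whose closure is given by
finitely many real analytic psh inequalities. Then at each $a\in\ovr D$ there is a
largest germ $L_a$ of a complex analytic set contained in $\ovr D$, and
\begin{quote}
\emph{$D$ is $c$-regular if and only if every $L_a$ is irreducible and the sets
$\{a\in\ovr D:\dim L_a\le k\}$ are closed for all $k$.}
\end{quote}
The first condition has no analogue in convexity, and it does not mean that $L_a$
is smooth. A cusp is allowed while a node is not (Example \ref{Ex:pq}).

The existence of $L_a$ is itself a consequence of pseudoconvexity. The
hypersurface $\re w+|z_1|^2-|z_2|^2=0$ contains the lines $w=0$,
$z_2=e^{i\theta}z_1$, and none of its analytic subsets contains them all. In
Section \ref{Sec:Hyp} we show that a real analytic pseudoconvex hypersurface has a
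largest analytic germ at each point, and that this germ carries all local Jensen
measures of the point (Theorem \ref{Th:Hyp}). For hypersurfaces without complex
curves this is due to Diederich and Forn{\ae}ss \cite{DF78} and Sibony \cite{Si}.
A special case of the finiteness behind it appears in \cite{BS}, for the lines on
which a homogeneous psh polynomial on $\C^2$ is harmonic. Complex germs in general
real analytic sets are studied in \cite{ARS}.

Our sufficient condition for $c$-regularity (Theorem \ref{Th:Suff}) needs no
uniformity of the germs $L_a$. Together with a theorem of Shcherbina \cite{Sh} it
shows that a bounded pseudoconvex domain in $\C^2$ with merely continuous boundary
is $c$-regular if and only if its Jensen boundary is closed (Theorem
\ref{Th:Two}). For smooth boundaries this should be credited to \cite{GS}. We do
not obtain a characterization of all smoothly bounded $c$-regular pseudoconvex
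domains when $n\ge3$.

\section{Lower envelopes and Jensen measures}\label{Sec:Env}

Let $D\sbs\C^n$ be a bounded domain and let $\cP=PSH(D)\cap C(\ovr D)$. For
$a\in\ovr D$ the fiber $\J_a$ consists of the probability measures $\mu$ on
$\ovr D$ with $p(a)\le\int p\,d\mu$ for all $p\in\cP$. For $\vp\in C(\ovr D)$ put
\[\I\vp(a)=\min_{\mu\in\J_a}\int\vp\,d\mu,\qquad
P\vp=\sup\{u\in PSH(D):u\le\vp\}.\]
The function $P\vp$ is psh, and $D$ is $c$-regular if it always extends
continuously to $\ovr D$. For a bounded psh function $u$ on $D$ we write $u^*$ for
its upper semicontinuous regularization on $\ovr D$.

If $K$ is compact, $PSH(K)$ denotes the cone of functions which are continuous and
psh near $K$, and $\J_a(K)$ denotes the Jensen measures of $a\in K$ for this cone.
By regularization, they satisfy Jensen's inequality for all functions psh near
$K$. The sets $\J_a(K)$ increase with $K$, and holomorphic maps send Jensen
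measures to Jensen measures. Every Jensen measure $\mu$ of $a$ satisfies
\begin{equation}\label{Eq:Var}
\int|z|^2\,d\mu=|a|^2+\int|z-a|^2\,d\mu.
\end{equation}

\begin{Theorem}[Edwards \cite{E}]\label{Th:Ed}
Let $\mathcal F$ be a convex cone of continuous functions on a compact set $K$,
containing the constants. If $\psi$ is bounded and lower semicontinuous on $K$,
then $\sup\{q(a):q\in\mathcal F,\ q\le\psi\}$ equals the minimum of
$\int\psi\,d\mu$ over the Jensen measures of $a$ for $\mathcal F$.
\end{Theorem}

In particular $\I\vp$ is lower semicontinuous and $\I\vp\le(P\vp)^*\le\vp$. If
$D$ is $c$-regular, then $\I\vp=(P\vp)^*$.

In the rest of this section $D$ has \emph{continuous boundary}: near each boundary
point, in suitable affine coordinates,
$D=\{\im z_n>g(z_1,\ldots,z_{n-1},\re z_n)\}$ with $g$ continuous. For an open
ball $B$ put $K_B=\ovr D\cap\ovr B$. We call $B$ \emph{small} if there is a vector
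$\nu$ with $K_B+t\nu\sbs D$ for $0<t\le1$. Every point of $\ovr D$ is the center
of a small ball. For such a ball each $p\in\cP$ is a uniform limit on $K_B$ of its
translates, so $\J_a(K_B)\sbs\J_a$.

The following localization arguments are in the spirit of \cite{GaS} and
\cite{G08}.

\begin{Lemma}\label{Lem:Push}
Let $B$ be small, $b\in\ovr D\cap B$, and let $u$ be bounded and psh on $D$. There
are points $b_j\in D\cap B$ tending to $b$ such that every weak-$*$ cluster point
$\mu$ of measures $\mu_j\in\J_{b_j}(K_B)$ belongs to $\J_b(K_B)$ and satisfies
$u^*(b)\le\int u^*\,d\mu$.
\end{Lemma}

\begin{proof}
Take $z_j\to b$ in $D\cap B$ with $u(z_j)\to u^*(b)$, and take $t_j\downarrow0$ so
that $b_j=z_j-t_j\nu\in D\cap B$. Since $u(\cdot+t_j\nu)$ is psh near $K_B$, we
have $u(z_j)\le\int u(z+t_j\nu)\,d\mu_j$. Now pass to the limit, using the upper
semicontinuity of $u^*$. It is clear that $\mu\in\J_b(K_B)$.
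\end{proof}

\begin{Lemma}\label{Lem:Loc}
Suppose that $\I\vp$ is continuous for every $\vp\in C(\ovr D)$. Let $B$ be a
small ball centered at $a$, and let $\sigma\in\J_a(K_B)$ have support in $B$. Then
for every $\psi\in C(\ovr D)$,
\[\limsup_{b\to a}\ \min_{\mu\in\J_b(K_B)}\int\psi\,d\mu\le\int\psi\,d\sigma.\]
\end{Lemma}

\begin{proof}
We may assume $0\le\psi\le1$. Choose a convex function $\theta\ge0$ which vanishes
on the support of $\sigma$ and exceeds $1$ on $\pa B$, and put $\vp=\psi+\theta$.
If $q\in PSH(K_B)$ and $q\le\psi$, then $\max(q,\theta)$, extended by $\theta$
outside $B$, lies in $\cP$ and is at most $\vp$. By Theorem \ref{Th:Ed} the
minimum above is at most $\I\vp(b)$. This tends to
$\I\vp(a)\le\int\vp\,d\sigma=\int\psi\,d\sigma$.
\end{proof}

\begin{Proposition}\label{Prop:Loc}
For a bounded domain $D$ with continuous boundary the following are equivalent:

a. $D$ is $c$-regular;

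b. $\I\vp$ is continuous on $\ovr D$ for every $\vp\in C(\ovr D)$;

c. for every bounded psh function $u$ on $D$ and every $a\in\pa D$ there is a ball
$B$ centered at $a$ such that $u^*(a)\le\int u^*\,d\mu$ for all
$\mu\in\J_a(K_B)$.
\end{Proposition}

\begin{proof}
We have seen that a implies b. Assume b, let $B$ and $\sigma$ be as in Lemma
\ref{Lem:Loc}, and let $\psi\ge u^*$ be continuous. Apply Lemma \ref{Lem:Push} at
$a$ to measures $\mu_j$ which minimize the integral of $\psi$. We get
$u^*(a)\le\int\psi\,d\mu\le\int\psi\,d\sigma$. Letting $\psi$ decrease to $u^*$
gives c for any smaller ball.

Assume c, which also holds trivially at points of $D$. Put $u=P\vp$ and $h=\I\vp$.
It suffices to show that $u^*=h$. If not, then for small $\ve>0$ the function
$u^*-h+\ve|z|^2$ attains its maximum on $\ovr D$ at a point $a$ with
$h(a)<u^*(a)\le\vp(a)$. Let $B$ be given by c. Define a lower semicontinuous
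function $\psi\ge h$ on $K_B$ by $\psi=\vp$ in $B$ and $\psi=h$ on $\pa B$.

Let $q\in PSH(K_B)$, $q\le\psi$, and $\delta>0$. By compactness there is
$p\in\cP$ with $p\le\vp$ and $p>q-\delta$ on $K_B\cap\pa B$. Replacing $p$ by
$\max(p,q-\delta)$ in $B$ shows that $q(a)-\delta\le h(a)$. So Theorem \ref{Th:Ed}
gives $\mu\in\J_a(K_B)$ with $\int\psi\,d\mu\le h(a)$. By c and \eqref{Eq:Var},
\[\int(u^*-h+\ve|z|^2)\,d\mu\ge u^*(a)-h(a)+\ve|a|^2+\ve\int|z-a|^2\,d\mu.\]
Hence $\mu=\delta_a$ and $\vp(a)\le h(a)$, a contradiction.
\end{proof}

Condition b is the continuity property studied in \cite{G11}.

\section{Faces}\label{Sec:Faces}

``Analytic set'' will always mean complex analytic set. We say that a set
\emph{carries} a family of measures if it has full mass for each of them. Below
$F\sbs\C^n$ is locally closed, and balls $B$ are taken so that $F\cap\ovr B$ is
compact.

\begin{Definition}
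A \emph{face} of $F$ at $a\in F$ is an analytic subset $L$ of a neighborhood of a
closed ball $\ovr B$ centered at $a$, such that $a\in L\sbs F$ and $L$ carries
$\J_b(F\cap\ovr B)$ for every $b\in L\cap B$.
\end{Definition}

We may always shrink $B$, and $L$ is then also a face at each point of $L\cap B$.

\begin{Remark}\label{Rem:Faces}
a. If an analytic set $V$ carries $\J_a(F\cap\ovr B)$, then it contains every
analytic germ $W\sbs F$ at $a$. Otherwise there is a holomorphic disc in $W$,
centered at $a$ and not contained in $V$, and the image of normalized arc length
on a small circle is a Jensen measure not carried by $V$. Thus the germ of a face
is the largest analytic germ in $F$ at $a$. We denote it by $L_a$.

b. If $W$ is analytic near $\ovr B$ and $b\notin W$, then $\mu(W)=0$ for all
$\mu\in\J_b(F\cap\ovr B)$. To see this, apply Jensen's inequality to $\log|g|$,
where $g$ is holomorphic near $\ovr B$, vanishes on $W$, and $g(b)\ne0$.
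\end{Remark}

The next proof uses slicing and the local maximum property, as in the work of
S{\l}odkowski \cite{Sl}.

\begin{Theorem}\label{Th:Suff}
Let $D\sbs\C^n$ be a bounded domain with continuous boundary. Suppose that
$\ovr D$ has a face at each point, that every germ $L_a$ is irreducible, and that
$a\mapsto\dim L_a$ is lower semicontinuous on $\ovr D$. Then $D$ is $c$-regular.
\end{Theorem}

\begin{proof}
We verify condition c of Proposition \ref{Prop:Loc}. Fix $u$ and $a$, and let $L$
be a face at $a$, of dimension $k$. If $k=0$ there is nothing to prove. Otherwise
shrink the ball $B$ so that it is small, $L$ has pure dimension $k$, and
$\dim L_x\ge k$ for $x\in K_B$. Note that $L\cap B$ is locally irreducible.

\smallskip
\noindent\textit{Claim: Let $b\in L\cap B$, let $B'\sbs B$ be a ball centered at
$b$, and let $A$ be a complex linear subspace of codimension $k-1$. There is
$\mu\in\J_b(K_B)$, carried by $L\cap(b+A)\cap\pa B'$, with
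$u^*(b)\le\int u^*\,d\mu$.}
\smallskip

\noindent\textit{Proof of Claim:} Take $b_j$ from Lemma \ref{Lem:Push} and put
$K_j=K_{B'}\cap(b_j+A)$. Every point of $K_j\cap B'$ lies on an analytic germ of
positive dimension contained in $K_j$. So if $q\in PSH(K_j)$ and $\ve>0$, the
maximum of $q+\ve|z|^2$ on $K_j$ is attained on $\pa B'$. Theorem \ref{Th:Ed},
applied to the indicator function of $B'$, gives $\mu_j\in\J_{b_j}(K_j)$ carried
by $\pa B'$. A cluster point $\mu$ of these measures is carried by
$(b+A)\cap\pa B'$, and also by $L$ because $L$ is a face. This proves the claim.

Near a regular point of $L$ some linear projection $\pi:\C^n\to\C^k$ is a chart.
Consider the curve $L\cap\pi^{-1}(\ell)$, where $\ell$ is a complex line. By the
claim and \eqref{Eq:Var}, the function $u^*-H+\ve|z|^2$ has no local maximum on
this curve if $H$ is a pluriharmonic polynomial and $\ve>0$. So $u^*$ is
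subharmonic on the curve. Hence $u^*$ is psh on the regular part $L_{\rm reg}$ of
$L\cap B$.

At a singular point $b$ choose $A$ so that $b+A$ meets the singular set of $L$,
near $b$, only at $b$. This is possible since that set has dimension at most
$k-1$. The claim and upper semicontinuity give
\[u^*(b)=\limsup_{L_{\rm reg}\ni z\to b}u^*(z).\]
On a locally irreducible analytic set, a bounded psh function on the regular part,
extended by this formula, is locally the restriction of a psh function of the
ambient space \cite[Th\'eor\`emes 1.6 and 1.7]{De}. So on a smaller ball $B''$
centered at $a$, $u^*$ agrees on $L$ with a function psh near $\ovr{B''}$. As $L$
carries $\J_a(K_{B''})$, condition c follows.
\end{proof}

For the converse we need some uniformity. The word \emph{definable} will mean
globally subanalytic, and we use the standard properties of such sets \cite{DM}.
They are preserved by first order definitions, they are finite unions of real
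analytic cells, and definable choices can be made. In particular a definable
family of sets has an injective definable parametrization. The points where a
definable set is not a real analytic manifold, or where a definable map on it is
not real analytic, form a definable set of smaller dimension \cite{Ta}.

In a definable family of analytic subsets of a ball, the irreducible components
are the closures of the connected components of the regular parts. So they are
bounded in number and in volume, and form a definable family. We also recall
Bishop's theorem \cite[\S15.5]{Ch}: a sequence of analytic sets of pure dimension
$k$ and bounded volume has a subsequence converging, as closed sets, to an
analytic set which is empty or of pure dimension $k$.

We say that $F$ has \emph{tame faces} if each $a\in F$ is the center of balls
$B\Subset B_1$ for which there are analytic sets $Y_b\sbs B_1$, $b\in F\cap B$,
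with the following properties:

T1: $Y_b$ carries $\J_b(F\cap\ovr B)$;

T2: if $b'\in Y_b$ is close enough to $b$, then $b'\in F$ and $Y_{b'}\sbs Y_b$;

T3: all the sets $Y_b$ belong to one definable family.

\noindent By T1 and T2, a neighborhood of $b$ in $Y_b$ is a face of $F$ at $b$.

\begin{Lemma}\label{Lem:Tame}
Closed convex sets have tame faces, and these are complex affine. The class of
sets with tame faces is closed under finite intersections and holomorphic
preimages.
\end{Lemma}

\begin{proof}
For the second statement, shrink the balls and take intersections or preimages of
the sets $Y_b$. Let $F$ be closed and convex. Let $E$ be the real affine hull of
the convex face of $F$ having $b$ in its relative interior, and let $Y_b$ be the
largest complex affine subspace of $E$ through $b$. Then T2 and T3 are clear. A
Jensen measure $\mu$ of $b$ has barycenter $b$, so it is carried by $E$. The space
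$Y_b$ is the common zero set of the complex affine functions $\ell$ which vanish
at $b$ and are real on $E$. Since $\int\ell^2\,d\mu=0$ for these, T1 holds.
\end{proof}

\begin{Proposition}\label{Prop:Nec}
Let $D$ be a $c$-regular domain with continuous boundary.

a. If $\ovr D$ has a face at $a$, then $L_a$ is irreducible.

b. If $\ovr D$ has tame faces, then $a\mapsto\dim L_a$ is lower semicontinuous.
\end{Proposition}

\begin{proof}
Let $B$ be a small ball centered at $a$ and let $b_j\to a$. Suppose that $V_j$
carries $\J_{b_j}(K_B)$ and that an analytic set $V$ contains all cluster points
of the sets $V_j\cap\ovr B$. Lemma \ref{Lem:Loc} with $\psi=-\dist(\cdot,V)$ and
Remark \ref{Rem:Faces}a show that $L_a\sbs V$.

Suppose $L_a=L'\cup L''$, where $L'$ is one irreducible component and $L''$ is the
union of the others. Take $b_j\in L'\setminus L''$. By Remark \ref{Rem:Faces}b we
may take $V_j=V=L'$. So $L_a=L'$, which proves a.

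For b, suppose that $b_j\to a$ and $\dim L_{b_j}=k$. By a, just one irreducible
component $V_j$ of $Y_{b_j}$ passes through $b_j$. It has dimension $k$, and it
carries $\J_{b_j}(K_B)$ by Remark \ref{Rem:Faces}b. By T3 and Bishop's theorem, a
subsequence of $V_j$ converges to an analytic set $V$ of dimension $k$. Hence
$\dim L_a\le k$.
\end{proof}

\section{Real analytic pseudoconvex hypersurfaces}\label{Sec:Hyp}

Let $\rho$ be real analytic near $a\in\C^n$, with $\rho(a)=0$ and $d\rho(a)\ne0$.
Write $H\rho$ for its complex Hessian, and assume that $H\rho\ge0$ on the complex
tangent spaces of $\{\rho=0\}$. We call $\{\rho\le0\}$ the \emph{closed
pseudoconvex side} of this hypersurface.

Fix a ball $B_1$ centered at $a$ such that $d\rho\ne0$ on $\ovr B_1$ and the
polarization $\rho(z,\bar w)$ is defined near $\ovr B_1\times\ovr B_1$. Put
$M=\{\rho=0\}\cap B_1$. Splitting a vector into tangential and normal parts gives
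a constant $C$ with
\begin{equation}\label{Eq:Levi}
H\rho(\xi)\ge-C|\xi|\bigl(|\rho||\xi|+|\pa\rho(\xi)|\bigr)
\quad\text{on }B_1,\qquad\xi\in\C^n.
\end{equation}
A \emph{leaf} is a maximal irreducible analytic subset of $B_1$ contained in $M$.
It may be a point. The first lemma uses the Segre variety argument of
\cite{DF78}.

\begin{Lemma}\label{Lem:Leaves}
The image of a holomorphic map from a connected complex manifold into $M$ lies in
a leaf. The leaves form a definable family.
\end{Lemma}

\begin{proof}
Put $S_w=\{z\in B_1:\rho(z,\bar w)=0\}$, so that $z\in S_w$ if and only if
$w\in S_z$. Let $E$ be such an image, or a leaf. By polarization $z\in S_w$ for
all $z,w\in E$. Put $E'=\bigcap_{w\in E}S_w$ and $E''=\bigcap_{w\in E'}S_w$. Then
$E\sbs E''\sbs E'$. So $z\in S_z$ for $z\in E''$, that is, $E''\sbs M$. The set
$E$ lies in an irreducible component of $E''$, and hence in a leaf.

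Now let $E$ be a leaf, so that it is a component of $E''$. Start with $Y=B_1$. For
each component of $Y$ which properly contains $E$, choose $w\in E'$ such that
$S_w$ does not contain that component, and intersect $Y$ with all these $S_w$.
This lowers the largest dimension of a component properly containing $E$. After at
most $n$ such steps $E$ is a component of $Y$. The number of components of an
intersection of $j$ sets $S_w$ is bounded in terms of $j$. So every leaf is a
component of an intersection of $N$ sets $S_w$, with $N$ fixed. These components
form a definable family, and the leaves are the maximal ones among those which lie
in $M$.
\end{proof}

On a definable set $\La$ of dimension $e$, ``almost every'' refers to
$e$-dimensional Hausdorff measure. Near almost every point $\La$ is a real
analytic manifold of dimension $e$.

\begin{Lemma}\label{Lem:Gen}
a. Let $Q'$ be a polydisc and let $\phi:Q'\times\La\to\C^N$ be bounded, definable,
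and holomorphic in the first variable. Then $\phi$ is real analytic near
$Q'\times\{\la\}$ for almost every $\la$.

b. Let $\{V_\la\}_{\la\in\La}$ be a definable family of analytic subsets of $B_1$
of pure dimension $k$. For almost every $\la$, each regular point of $V_\la$ lies
in a polydisc $Q'\times Q''$, taken from a fixed countable collection, in which
$V_{\la'}$ is parametrized by
\[\Phi(\zeta,\la')=(\zeta,\phi(\zeta,\la')),\qquad\zeta\in Q'\sbs\C^k,\]
for all $\la'$ near $\la$. Here $\phi$ is real analytic near $Q'\times\{\la\}$ and
holomorphic in $\zeta$, and the coordinates may be permuted.
\end{Lemma}

\begin{proof}
For almost every $\la$ the map $\phi$ is real analytic near some point
$(\zeta_0,\la)$. Expand $\phi(\zeta,\cdot)$ in Chebyshev polynomials on a small
coordinate cube around $\la$. The coefficients $c_\alpha(\zeta)$ are holomorphic
and uniformly bounded on $Q'$, and they decay exponentially in $|\alpha|$ near
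$\zeta_0$. By the two constants theorem they decay exponentially on each compact
subset of $Q'$. So the series defines a holomorphic function near
$Q'\times\{\la\}$. It agrees with $\phi$ for $\zeta$ near $\zeta_0$, hence for all
$\zeta$. This proves a.

For b, consider the polydiscs with rational center and radii. For each of them,
the set of $\la$ for which $V_\la$ is a holomorphic graph in that polydisc is
definable. Almost all of its points are interior in $\La$, and a applies to it.
\end{proof}

The next lemma is the source of the rigidity of leaves.

\begin{Lemma}\label{Lem:Rigid}
Let $f(\zeta,s)$ be a holomorphic map from a polydisc centered at
$0\in\C^k\times\C$ to $B_1$, with $k\ge0$, such that $f(\zeta,s)\in M$ for real
$s$. Suppose that for some holomorphic germ $\beta(s)$ with $\beta(0)=0$, either
\begin{enumerate}
\item $f(\beta(s),s)\in M$ for all small complex $s$, or
\item $(\pa_sf)(\beta(s),s)=0$ for all small real $s$.
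\end{enumerate}
Then the image of $f$ lies in a leaf.
\end{Lemma}

\begin{proof}
By Lemma \ref{Lem:Leaves} it is enough to show that $\Psi=\rho\circ f$ vanishes
identically. Otherwise, with $s=x+iy$,
\[\Psi=y^m\bigl(c(\zeta,x)+O(y)\bigr),\qquad m\ge1,\quad c\not\equiv0.\]
Choose a small real $s_0$ with $c(\cdot,s_0)\not\equiv0$ and put
$\zeta_0=\beta(s_0)$. We claim that $c(\zeta_0,s_0)\ne0$.

If not, the lowest homogeneous term $c_l$ of $c(\zeta_0+\cdot,s_0)$ has degree
$l\ge1$. Let $f_\ve(\zeta,s)=f(\zeta_0+\ve\zeta,s_0+\ve^{l+1}s)$. As $\ve\to0$,
\[\ve^{-l-m(l+1)}\rho\circ f_\ve\longrightarrow v=y^mc_l(\zeta)\]
locally uniformly with all derivatives. Since $df_\ve=O(\ve)$, inequality
\eqref{Eq:Levi} shows that $v$ is psh. If $m=1$, then $v_{s\bar s}=0$. This forces
$v_{s\bar\zeta_j}=0$ for all $j$, so $c_l$ is constant, which is false. If
$m\ge2$, then $v_{s\bar s}\ge0$ gives $c_l\ge0$. Restrict $\zeta$ to a complex
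line through $0$ on which $c_l\not\equiv0$, and average over rotations of that
line. We find that $y^m|\zeta|^l$ is psh, so that $y^me^{lr}$ is a convex function
of $(y,r)$. But its Hessian determinant is $-ml^2y^{2m-2}e^{2lr}$, which is
negative for $y>0$. The claim follows.

Thus $\Psi(\beta(s_0+iy),s_0+iy)\ne0$ for small $y\ne0$, which excludes (1). Also
the lowest term of $\Psi$ at $(\zeta_0,s_0)$ is a nonzero multiple of $y^m$, so
$\pa_{\bar s}^{m-1}\pa_s\Psi\ne0$ at this point. Since
\[\pa_{\bar s}^{m-1}\pa_s\Psi
=\sum_j\pa_{\bar s}^{m-1}(\rho_{z_j}\circ f)\,\pa_sf_j,\]
this excludes (2).
\end{proof}

\begin{Proposition}\label{Prop:Finite}
Every leaf meets only finitely many leaves.
\end{Proposition}

\begin{proof}
Suppose that a leaf $W$ meets infinitely many. By Lemma \ref{Lem:Leaves} there is
a definable family of distinct leaves $V_s\ne W$ of one dimension $k\ge1$, indexed
by an interval, and a definable curve $\gamma(s)\in V_s\cap W$.

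We first find a definable family of discs through these points. Cutting $V_s$ by a
generic affine subspace of codimension $k-1$ through $\gamma(s)$, choose definably
an irreducible curve $C_s\sbs V_s$ through $\gamma(s)$ which is not contained in
the singular set of $V_s$. By Puiseux's theorem there is a holomorphic map $f_s$
from the unit disc $\Delta$ to $C_s$, with $f_s(0)=\gamma(s)$, whose $i$th
coordinate is $\gamma_i(s)+\zeta^p/q$ for some positive integers $i,p,q$. Its graph
is an irreducible component of the curve
\[\{(\zeta,z)\in\Delta\times C_s:\ z_i=\gamma_i(s)+\zeta^p/q\}.\]
So the parameters $s$ which admit a given triple $(i,p,q)$ form a definable set.
One of these countably many sets contains an interval, and on it $f_s$ can be
chosen definably.

Choose $s_0$ in this interval for which Lemma \ref{Lem:Gen}a holds for
$f(\zeta,s)=f_s(\zeta)$ and Lemma \ref{Lem:Gen}b holds for $V_s$. Then $f$ extends
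holomorphically near $(0,s_0)$. We have $f(0,s)\in W$ for real $s$, and so for
complex $s$. By case (1) of Lemma \ref{Lem:Rigid}, $f$ takes its values in $M$.

Take a small $\zeta_1$ such that $f(\zeta_1,s_0)$ is a regular point of $V_{s_0}$.
Let $\Phi(\zeta,s)$ be the parametrization of $V_s$ near this point, extended to
complex $s$. If $\beta(s)$ denotes the first $k$ coordinates of $f(\zeta_1,s)$,
then $\Phi(\beta(s),s)=f(\zeta_1,s)$ for real $s$, and so for complex $s$. Case (1)
of Lemma \ref{Lem:Rigid} now applies to $\Phi$. Hence one leaf contains $V_s$ for
all real $s$ near $s_0$. This is impossible, because these are distinct leaves.
\end{proof}

Next we stratify $M$ so that each stratum is smoothly foliated and the part of a
leaf of the foliation lost to lower strata is complex analytic.

Call $Z\sbs M$ \emph{admissible} if it is definable, closed in $B_1$, and meets
each leaf in an analytic set. For example, $M$ is admissible. The \emph{pieces} of
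$Z$ are the maximal irreducible analytic subsets of $B_1$ contained in $Z$. Each
piece is a component of the intersection of $Z$ with a leaf. So the pieces form a
definable family which covers $Z$, and by Proposition \ref{Prop:Finite} a leaf
meets only finitely many of them. For a piece $V$, let $V^\circ$ be the set of its
regular points which lie on no other piece. Then $V\setminus V^\circ$ is a proper
analytic subset of $V$.

\begin{Proposition}\label{Prop:Strat}
There are admissible sets $M=Z_0\supset Z_1\supset\dots\supset Z_r=\emptyset$ with
the following property. Each $\Sigma_i=Z_i\setminus Z_{i+1}$ is a real analytic
manifold, and has a real analytic map $\tau_i$ to a Euclidean space whose nonempty
fibers are sets $V^\circ$ with $V$ a piece of $Z_i$.
\end{Proposition}

\begin{proof}
Let $Z\ne\emptyset$ be admissible and let $k$ be the least dimension of its
pieces. Parametrize the pieces of dimension $k$ injectively as
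$\{V_\la\}_{\la\in\La}$, and put $e=\dim\La$. The set $U=\bigcup_\la V_\la^\circ$
has dimension $2k+e$. Define $\tau:U\to\La$ by $\tau=\la$ on $V_\la^\circ$. Let $G$
be the definable set of points of $U$ near which $Z=U$, this set is a real
analytic manifold of dimension $2k+e$, and $\tau$ is real analytic.

\smallskip
\noindent\textit{Claim: $V_\la^\circ\sbs G$ for almost every $\la$.}
\smallskip

\noindent\textit{Proof of Claim:} Let $x\in V_\la^\circ$ and let $W_j$ be pieces
through points $x_j\to x$. By Bishop's theorem a subsequence, of constant
dimension $k'\ge k$, converges to an analytic set $W\sbs Z$ of pure dimension
$k'$. A component of $W$ through $x$ lies in a piece, which must be $V_\la$. Hence
\begin{equation}\label{Eq:Lim}
k'=k\quad\text{and}\quad V_\la\sbs W.
\end{equation}
In particular, near $U$ the set $Z\setminus U$ is contained in
$\bigcup_\la(V_\la\setminus V_\la^\circ)$, which has dimension less than $2k+e$.
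Therefore $\dim(U\setminus G)<2k+e$, and $V_\la^\circ$ meets $G$ for almost every
$\la$.

Next, each of the countably many maps $\Phi$ of Lemma \ref{Lem:Gen}b is an
immersion along $Q'\times\{\la\}$ for almost every $\la$ for which it is defined.
Otherwise, by definable choice, on some open part of $\La$ there are a real
analytic map $\zeta(\la)$ and a nowhere vanishing real analytic vector field $\xi$
such that $\Phi$ is real analytic at $(\zeta(\la),\la)$ and
$\pa_\la\Phi(\zeta(\la),\la)\xi(\la)=0$. Let $\la(s)$ be an integral curve of
$\xi$. Case (2) of Lemma \ref{Lem:Rigid} applies to $\Phi(\zeta,\la(s))$. So one
leaf meets infinitely many pieces, a contradiction.

Fix $\la$ outside all these null sets, a point $y\in V_\la^\circ\cap G$, and any
$x\in V_\la^\circ$. If $W_j$ is a subsequence as above, then by \eqref{Eq:Lim}
there are $y_j\in W_j$ with $y_j\to y$. For large $j$ it follows that
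$W_j=V_{\tau(y_j)}$, and $\tau(y_j)\to\la$. Thus every piece which comes close to
$x$ is $V_{\la'}$ with $\la'$ close to $\la$. Near $x$ these pieces are the graphs
$\Phi(\cdot,\la')$, and $\Phi$ is an embedding there. Hence $x\in G$, and the claim
is proved.

Let $\La'$ be the interior in $\La$ of the definable set
$\{\la:V_\la^\circ\sbs G\}$. Then $\dim(\La\setminus\La')<e$, and
$\Sigma=\tau^{-1}(\La')$ is open in $Z$ and has the required form. The closed
definable set $Z\setminus\Sigma$ is the union of the sets
$V_\la\setminus V_\la^\circ$, $\la\in\La'$, and of the remaining pieces of $Z$. So
it is admissible, and its pieces of dimension at least $k$ are exactly those
remaining pieces.

Let $e_j$ be the dimension of the parameter set of the $j$-dimensional pieces,
with $e_j=-1$ if there are none. Passing from $Z$ to $Z\setminus\Sigma$ lowers
$(e_n,\ldots,e_0)$ in the lexicographic order. Starting from $M$ we therefore
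reach the empty set in finitely many steps.
\end{proof}

The following lemma is essentially due to Diederich and Forn{\ae}ss \cite{DF78}.
We include a proof of the form we need. Complex tangent spaces are denoted by
$T^c$.

\begin{Lemma}\label{Lem:Orbit}
Let $\Sigma\sbs M$ be a real analytic submanifold, and let $N_x$ be the
intersection of $T_x^c\Sigma$ with the null space of the Levi form of $M$. Suppose
that $\dim N_x$ is constant. Then through each $x\in\Sigma$ there is a submanifold
$O\sbs\Sigma$ which lies in a leaf and satisfies $N_x\sbs T_xO$.
\end{Lemma}

\begin{proof}
By Nagano's theorem \cite[Chapter III]{BER} there is a connected real analytic
manifold $O\ni x$ whose tangent spaces are spanned by the sections of $N$ and
their iterated brackets. Put $\alpha=d^c\rho|_M$. If $\xi$ is a section of $N$ and
$\xi'$ is a vector field on $\Sigma$ with $\alpha(\xi')=0$, then
$\alpha([\xi,\xi'])=-d\alpha(\xi,\xi')=0$. So $\alpha$ vanishes on $TO$.

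Near a point where $\dim T^cO$ is locally constant, $O$ is a generic submanifold
of finite type of a connected complex manifold $W$. By Tumanov's theorem
\cite[Chapter VIII]{BER}, the analytic discs $f$ attached to $O$ which are
$C^1$-close to a constant, within any prescribed distance, cover a nonempty open
subset of $W$. For such a disc the function $v=\rho\circ f$ vanishes on the unit
circle. So does its normal derivative, because $\alpha|_{TO}=0$. By
\eqref{Eq:Levi} we have $v_{\zeta\bar\zeta}\ge-\ve(|v|+|\nabla v|)$ with $\ve$
small. The maximum principle gives $v\le0$, and then Hopf's lemma gives
$v\equiv0$. Thus $W\sbs M$, and $W$ lies in a leaf. By analytic continuation so
does $O$.
\end{proof}

\begin{Theorem}\label{Th:Hyp}
Let $F=\{\rho\le0\}$ be the closed pseudoconvex side of a real analytic
hypersurface, with $a$, $B_1$ and $M$ as above. There is a ball $B\Subset B_1$
centered at $a$ such that, for every $b\in M\cap B$, the union $Y_b$ of the leaves
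through $b$ is an analytic set and carries $\J_b(F\cap\ovr B)$. Moreover, $F$ has
tame faces.
\end{Theorem}

\begin{proof}
By Proposition \ref{Prop:Finite} the set $Y_b$ is analytic, and the leaves which
meet $Y_b$ but miss $b$ stay away from $b$. This gives T2, and Lemma
\ref{Lem:Leaves} gives T3. For interior points $b$ of $F$ we take $Y_b=B_1$. It
remains to prove T1 for $b\in M\cap B$.

We use the local exhaustion function $\eta=-\sqrt{-\rho}\,e^{-R|z-a|^2}$ of
\cite{DF77}. Let $\rho<0$, $R|z-a|\le1$, $|\xi|=1$ and $p=|\pa\rho(\xi)/\rho|$.
Then \eqref{Eq:Levi} gives
\[H\eta(\xi)/|\eta|\ge p^2/4-(1+C/2)(p+1)+R,\]
which is positive if $R$ is large. Fix such an $R$, and take $B$ so small that on
$K=F\cap\ovr B$ the function $\eta$ is a uniform limit of translates which are psh
near $K$. Then $M$ carries $\J_b(K)$ for $b\in M\cap B$. Fix such a point $b$ and
$\mu\in\J_b(K)$.

\smallskip
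\noindent\textit{Step 1: a martingale in $M$.} By the theorem of Poletsky and
Bu--Schachermayer \cite{Po,BuS} there are analytic discs $f_j$ centered at $b$,
lying within $1/j$ of $K$, whose boundary distributions converge weak-$*$ to
$\mu$. Compose $f_j$ with Brownian motion stopped on the unit circle, and change
time so that the total quadratic variation grows at unit rate until the process
stops. These processes are tight, and their stopping times have bounded
expectations. A limit in law is a continuous process $X_t$ in $K$, with $X_0=b$
and $X_\infty$ of law $\mu$, such that every holomorphic polynomial in $X_t$ is a
martingale.

Let $\langle X\rangle$ be its total quadratic variation and write
$d\langle X^j,\ovr{X^l}\rangle_t=A_t^{jl}\,d\langle X\rangle_t$, where $A_t\ge0$
is Hermitian. By It\^o's formula, for a smooth real function $g$ the quadratic
variation and the drift of $g(X)$ are
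\begin{equation}\label{Eq:Ito}
2\sum g_{z_j}g_{\bar z_l}A^{jl}\,d\langle X\rangle\qquad\text{and}\qquad
\sum g_{z_j\bar z_l}A^{jl}\,d\langle X\rangle.
\end{equation}
In particular the law of $X$ at any stopping time is in $\J_b(K)$. So almost
surely $X$ stays in $M$. Applying \eqref{Eq:Ito} to $\rho$, we see that the range
of $A_t$ lies in the null space of the Levi form for $d\langle X\rangle$-almost
every $t$.

\smallskip
\noindent\textit{Step 2: motion in one stratum.} Write the manifold $\Sigma_i$ of
Proposition \ref{Prop:Strat} as a countable union of real analytic submanifolds
$\Sigma$ to which Lemma \ref{Lem:Orbit} applies. The quadratic variation of a
continuous semimartingale gives no mass to the set of times when it vanishes
\cite[Chapter VI, \S1]{RY}. Apply this to local defining functions of $\Sigma$. It
follows that the range of $A_t$ lies in $N_{X_t}$ for $d\langle X\rangle$-almost
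every $t$ with $X_t\in\Sigma$.

Let $x\in\Sigma$ and let $V$ be the piece of $Z_i$ through $x$. The manifold $O$ of
Lemma \ref{Lem:Orbit} lies in the intersection of $Z_i$ with a leaf, so near $x$
it lies in $V$. Hence $N_x\sbs T_xV$. Now let $g$ be a smooth local extension of a
component of $\tau_i$. It is constant on the complex manifolds $V^\circ$, so both
expressions in \eqref{Eq:Ito} vanish while $X$ is in the corresponding part of
$\Sigma_i$. Thus, almost surely, $\tau_i(X_t)$ is constant on every time interval
which $X$ spends in $\Sigma_i$.

\smallskip
\noindent\textit{Step 3: no return to lower strata.} Let $q\ge0$ be rational and
condition on the path up to time $q$. Suppose that $X_q\in V^\circ\sbs\Sigma_i$.
Stop the process when it hits the analytic set $V\setminus V^\circ$. Its final
conditional law is in $\J_{X_q}(K)$, so by Remark \ref{Rem:Faces}b this set is hit
with probability zero. Combining this with Step 2 and the closedness of $V$, we
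get the following, almost surely for all rational $q$ and all $i$: if
$X_q\in V^\circ\sbs\Sigma_i$, then $X$ stays in $V^\circ$ after time $q$ for as
long as it stays in $Z_i$.

Let $T_i=\inf\{t:X_t\notin Z_i\}$, so that $0=T_r\le\dots\le T_0=\infty$. If
$T_{i+1}<T_i$, there are rational times $q$ decreasing to $T_{i+1}$ with
$X_q\in\Sigma_i$. Hence between the times $T_{i+1}$ and $T_i$ the path lies in one
piece of $Z_i$, and so in one leaf. The whole path is therefore contained in a
chain of at most $r$ leaves, each meeting the next, the first of which contains
$b$. By Proposition \ref{Prop:Finite} only finitely many leaves occur in such
chains. Their union carries $\mu$, and by Remark \ref{Rem:Faces}b those which miss
$b$ have measure zero. So $Y_b$ carries $\mu$.
\end{proof}

\section{$C$-regular domains}\label{Sec:Creg}

We can now prove the characterization announced in the introduction.

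\begin{Theorem}\label{Th:Main}
Let $D\sbs\C^n$ be a bounded domain with continuous boundary. Suppose that near
each boundary point
\[\ovr D=f_1^{-1}(F_1)\cap\dots\cap f_m^{-1}(F_m),\]
where $f_j$ is a holomorphic map to some $\C^{N_j}$, and $F_j$ is either a closed
convex set or the closed pseudoconvex side of a real analytic hypersurface. Then
$\ovr D$ contains a largest analytic germ $L_a$ at each of its points $a$, and the
following are equivalent:

a. $D$ is $c$-regular;

b. the lower envelope $\I\vp$ is continuous on $\ovr D$ for every
$\vp\in C(\ovr D)$;

c. every $L_a$ is irreducible, and $\{a\in\ovr D:\dim L_a\le k\}$ is closed for
every $k$.
\end{Theorem}

\begin{proof}
By Lemma \ref{Lem:Tame} and Theorem \ref{Th:Hyp}, $\ovr D$ has tame faces. So
$L_a$ exists by Remark \ref{Rem:Faces}a. Conditions a and b are equivalent by
Proposition \ref{Prop:Loc}, a implies c by Proposition \ref{Prop:Nec}, and c
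implies a by Theorem \ref{Th:Suff}.
\end{proof}

Any set $\{v\le0\}$ with $v$ real analytic and psh is allowed in this theorem,
even if $dv$ has zeros. Indeed it is the preimage of $\{\re w+v(z)\le0\}$ under
$z\mapsto(z,0)$. For convex domains the faces are affine, and we obtain the exact
analogue of Papadopoulou's theorem.

\begin{Corollary}\label{Cor:Convex}
Let $D\sbs\C^n$ be a bounded convex domain. For $a\in\ovr D$ let $d(a)$ be the
largest dimension of a complex affine ball centered at $a$ and contained in
$\ovr D$. Then $D$ is $c$-regular if and only if $d$ is lower semicontinuous.
\end{Corollary}

In dimension two no analyticity or convexity is needed. The \emph{Jensen boundary}
of $D$ is the set $\cO=\{a\in\ovr D:\J_a=\{\delta_a\}\}$. We use the following
result.

\begin{Theorem}[Shcherbina \cite{Sh}]\label{Th:Sh}
Let $G$ be a ball in $\C\times\R$, with coordinates $(z,\re w)$, and let
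$\Gamma_0\sbs\C^2$ be the graph $\im w=g$ of a continuous function $g$ on $\pa G$.
Then the polynomial hull of $\Gamma_0$ is the graph of a continuous function on
$\ovr G$, and its part over $G$ is a union of graphs $w=f(z)$ of holomorphic
functions.
\end{Theorem}

\begin{Theorem}\label{Th:Two}
A bounded pseudoconvex domain $D\sbs\C^2$ with continuous boundary is $c$-regular
if and only if its Jensen boundary is closed.
\end{Theorem}

\begin{proof}
By \eqref{Eq:Var}, $\cO$ is the zero set of $\I(-|\cdot|^2)+|\cdot|^2$. So it is
closed if $D$ is $c$-regular. Conversely, let $\cO$ be closed. At $a\in\cO$ the
set $\{a\}$ is a face. By Theorem \ref{Th:Suff} it suffices to find a face which
is a smooth curve at each $a\in\pa D\setminus\cO$.

Write $D=\{\im w>g(z,\re w)\}$ near $a$. Take a small ball $G$ around the
projection of $a$ such that the graph $\Gamma$ of $g$ over $\ovr G$ misses $\cO$.
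Let $\Gamma_0$ be the graph over $\pa G$. We claim that $\Gamma$ lies in the
polynomial hull of $\Gamma_0$.

If not, a smooth strictly psh function attains its maximum on $\Gamma$ at a point
$x\notin\Gamma_0$. Its Taylor expansion gives a holomorphic polynomial $q$ with
$q(x)=0$, a ball $B$ centered at $x$ and $c>0$ such that
$\re q\le-c|\cdot-x|^2$ on $\pa D\cap\ovr B$. Clearly $q$ is not constant. If
$y\in D\cap B$ and $\re q(y)>0$, then the curve $\{q=q(y)\}$ misses
$\pa D\cap\ovr B$. The maximum principle for the psh function
$-\log\dist(\cdot,\pa D)$ on this curve gives
\[\dist(y,\pa D)\ge\dist\bigl(\pa B\cap\{\re q\ge0\},\pa D\bigr)>0.\]
So $\re q\le0$ on $D$ near $x$. As $q$ is an open map, $\re q<0$ on
$\ovr D\setminus\{x\}$ near $x$. For small $\delta>0$ the function
$\max(\re q,-\delta)$ extends by $-\delta$ to an element of $\cP$ which peaks at
$x$. Hence $x\in\cO$, a contradiction.

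By Theorem \ref{Th:Sh} the hull equals $\Gamma$, and a curve
$L=\{w=f(z)\}\sbs\pa D$ passes through $a$. Put $h=-i(w-f(z))$. The points below
$L$ in the direction of $\im w$ lie outside $\ovr D$. So for a sufficiently small
ball $B$ centered at $a$, the function $h$ omits $(-\infty,0)$ on $K_B$. For
$\ve>0$ the function $\re(h+\ve)^{1/3}$ is then pluriharmonic near $K_B$ and at
least $\frac12|h+\ve|^{1/3}$. If $b\in L\cap B$ and $\mu\in\J_b(K_B)$, we get
$\int|h+\ve|^{1/3}\,d\mu\le2\ve^{1/3}$. Letting $\ve\to0$ shows that $L$ is a
face.
\end{proof}

We finish with three examples. The first two show that neither condition in
Theorem \ref{Th:Suff} implies the other.

\begin{Example}\label{Ex:pq}
Let $\theta$ be a smooth convex function on $\R$ which vanishes on $(-\infty,2]$
and is positive on $(2,\infty)$. For integers $p,q\ge2$ put $h=z_1^p-z_2^q$ and
\[D_{p,q}=\{z\in\C^3:|h|^2+|z_3|^2+\theta(|z|^2)<1\}.\]
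The flow $(e^{qt}z_1,e^{pt}z_2,e^tz_3)$ is transversal to the boundary, so this is
a smoothly bounded pseudoconvex domain. \emph{It is $c$-regular if and only if $p$
and $q$ are coprime.}

Indeed, if $a$ is a boundary point and $\mu\in\J_a$, then each of the three psh
summands gives equality in Jensen's inequality. So $h$ and $z_3$ are constant
$\mu$-almost everywhere. If $|a|^2\ge2$, then the convexity of $\theta$ and
\eqref{Eq:Var} give $\mu=\delta_a$. If $|a|^2<2$, the curve
$\{h=h(a),\ z_3=a_3\}$ is a face at $a$. Hence $\dim L_a$ is lower semicontinuous
for all $p,q$. The curve is singular only where $z_1=z_2=0$, and there it has
$\gcd(p,q)$ branches. Now apply Theorem \ref{Th:Suff} and Proposition
\ref{Prop:Nec}a.
\end{Example}

\begin{Example}
The domain $D=\{z\in\C^3:|z|<1,\ |z_2|^2<(1+\re z_1)\re z_2\}$ is convex. Its
Jensen boundary is the closed set $\ovr D\cap\{|z|=1\}$. We have $d(0)=2$, while
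$d=1$ at the nearby boundary points with $z_2\ne0$. By Corollary \ref{Cor:Convex},
$D$ is not $c$-regular.
\end{Example}

\begin{Example}
Theorem \ref{Th:Two} fails without the assumption on the boundary. Let
$D=\{z\in\C^2:|z|<1,\ \re z_1z_2<0\}$. Functions in $\cP$ are subharmonic on the
curves $z_1z_2=\mathrm{const}$ in $\ovr D\cap\{|z|<1\}$, by translation away from
the origin and by continuity at it. So $\cO=\ovr D\cap\{|z|=1\}$ is closed, and
$\I(-|z_2|)(0)=-1$. On the other hand, the functions $-\re\sqrt{-z_1z_2}$ and
$\log|z_1|$ show that $\{z_2=0\}$ carries $\J_{(\ve,0)}$ for $0<\ve<1$. Thus
$\I(-|z_2|)(\ve,0)=0$, and $D$ is not $c$-regular.
\end{Example}

\end{document}
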